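# Free mutual information without chaos: pairwise but not joint freeness in the Ising chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the decay of the free mutual information (FMI) requires chaos, and prove that it does not. In the infinite transverse-field Ising chain, at infinite temperature and any field $g>0$, the FMI between the order parameter at two different times and any two fixed sites is finite, and it tends to zero as the times separate. At equal sites it is asymptotically a constant times an explicit oscillating function times $t^{-1}$, or times $t^{-1/2}$ at the critical field. At equal sites we also find the exact decay exponent of every even-order out-of-time-ordered correlator (OTOC). Freeness fails once a third time is included. There are nontrivial words in the order parameter at three times that stay as close to the identity as we wish, in operator norm, for all choices of the times.

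## 1 Introduction and summary of results

In a chaotic many-body system, observables separated by a long time are expected to become freely independent. For traceless involutions $A$ and $B$, this means that every $\mathrm{OTOC}_n=\langle (A(t)B)^n\rangle$ tends to zero, where $\langle\cdot\rangle$ is the normalized trace. Vardhan and Wang [1] measure the distance from freeness by the FMI, a logarithmic volume in operator space. In large dimension they identify it with

$$I=\sum_{n\ge1}\frac2n\,\mathrm{OTOC}_n^2 .\tag{1.1}$$

They found that $I$ decays in chaotic models, and reported that it is infinite at all times for single-site Paulis in the free-fermion chain

$$H=\sum_j (Z_jZ_{j+1}+gX_j),\qquad g>0 .$$

Their argument is correct for the spin along the field, which is a fermion bilinear. Its extension to the other components [1, App. I] changes the Jordan–Wigner convention, after which $H$ is no longer quadratic. This raises three questions.

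(i) Can a fixed local free-fermion Hamiltonian make the FMI of two local operators finite, and drive it to zero?

(ii) If so, at what rate?

(iii) Is there then any correlator of the same operator that stays far from its free value?

We answer them for the order parameter. Put $Z_0(t)=e^{iHt}Z_0e^{-iHt}$ and $\mathrm{OTOC}_n(t,x)=\langle(Z_0(t)Z_x)^n\rangle$. We always take the infinite-volume limit first, and define $I(t,x)$ by (1.1). Let $\nu=1$ if $g=1$ and $\nu=2$ otherwise.

1. **The FMI is finite and decays.** For every fixed $x$, $I(t,x)$ is finite for all $t>0$ and is at most $t^{-\nu/2+o(1)}$. At equal sites, for some $C_g\ne0$ and $\epsilon>0$,
$$I(t,0)=C_g^2\,t^{-\nu/2}\big[f_g(t)^2+O(t^{-\epsilon})\big],\qquad f_g(t)=\cos^2 2gt-\min(1,g^2)\sin^2 2t .\tag{1.2}$$
Yet the spectral measure of $Z_0(t)Z_x$ lives on a set of Hausdorff dimension zero. See Theorem 4.2.

2. **Every even OTOC has its own exponent.** For even $n$, the envelope of $\mathrm{OTOC}_n(t,0)$ is $t^{-\nu\Delta_n}$, with
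$$\Delta_n=\frac n8-\frac1{\pi^2}\sum_{r=1}^{n/2}\log^2\cot\frac{(2r-1)\pi}{2n}.\tag{1.3}$$
Thus $\Delta_2=\frac14$ and $\Delta_4=\frac12-\frac2{\pi^2}\log^2(1+\sqrt2)\approx0.343$. Odd orders decay faster than any power. See Theorem 3.2.

3. **Three times are never free.** For every $\eta>0$, one fixed nontrivial word in $Z_0(t_1),Z_0(t_2),Z_0(t_3)$ is within $\eta$ of the identity for all $t_1,t_2,t_3$. Joint freeness would make its trace zero. See Theorem 5.2.

The closest earlier work on this chain is numerical. Lin and Motrunich [2] observed the $t^{-1/4}$ envelope of $\mathrm{OTOC}_2$ at $g=1$, and Bao and Zhang [3] found related laws in the XY chain. Camargo et al. [4] saw signs that near integrability $Z$ becomes free while $X$ does not. The two-point function is classical [5, 6]. White, Eisert and Dowling [7] showed that the eight-point OTOC of extensive Majorana strings is exponentially small on average over Haar-random matchgate unitaries. Asymptotic freeness has also been derived in solvable circuits [8, 9]. Here we treat one local, time-independent Hamiltonian. We also control all orders $n$ at once, which (1.1) requires, because the decay of each term says nothing about convergence of the sum.

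In Sec. 2 we reduce the spectrum of $Z_0(t)Z_x$ to a sequence of angles. Section 3 treats the OTOCs, Sec. 4 the FMI, and Sec. 5 three times. We discuss the results in Sec. 6. Three analytic lemmas are proved in the Appendices. Constants $C$ may depend on $g,x,n$, but not on time unless indicated.

## 2 The spectrum of $Z_0(t)Z_x$

### 2.1 Rotation angles

Start with the open chain on sites $-L,\dots,L$. Set $\gamma_{2j}=(\prod_{i<j}X_i)Z_j$ and $\gamma_{2j+1}=(\prod_{i<j}X_i)Y_j$. Then $H=\sum_m iJ_m\gamma_m\gamma_{m+1}$, with $J_{2j}=g$ and $J_{2j+1}=1$.

Conjugation by $Z_x$ acts on the Majoranas as the reflection $S_x$, equal to $+1$ for $m\le 2x$ and $-1$ for $m>2x$. Conjugation by $Z_0(t)$ acts as $S_0(t)=e^{ith}S_0e^{-ith}$, where $h$ is tridiagonal with zero diagonal and $|h_{m,m+1}|=2J_m$.

A product $U$ of an even number of such operators induces a rotation $O$. Write its eigenvalues as $e^{\pm2i\phi_k}$, with $\frac\pi2\ge\phi_1\ge\phi_2\ge\dots\ge0$. In suitable orthonormal modes,

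$$U=\omega\prod_k\exp(\phi_k\gamma'_{2k-1}\gamma'_{2k}),\qquad|\omega|=1 .\tag{2.1}$$

Since $[h,S_0]$ has rank two, Duhamel's formula shows that $O-1$ converges in trace norm as $L\to\infty$.

Until Sec. 5, $\phi_k$ denotes the angles of $S_0(t)S_x$ in the infinite chain. By (2.1), the spectral measure of $Z_0(t)Z_x$ is a rotation of the law of $e^{i\Theta}$, where $\Theta=\sum_k\pm\phi_k$ with independent fair signs. In particular,

$$|\mathrm{OTOC}_n(t,x)|=\prod_k|\cos n\phi_k| .\tag{2.2}$$

**Lemma 2.1.** *The number of angles in any interval bounded away from $0$ changes by at most $C$ when the parameters $(g,t,x)$ are replaced by $(g,t,0)$ or by $(1/g,gt,0)$.*

*Proof.* The operator $S_x-S_0$ has rank $2|x|$. Translation by one Majorana turns $h(g)$ into $g\,h(1/g)$ and changes $S_0$ by rank one. So $O+O^T$, whose eigenvalues are $2\cos2\phi_k$, changes by bounded rank. Apply Weyl interlacing. ∎

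### 2.2 A concentration problem

For $x=0$ we fold the chain, setting $\psi_m=\frac12(-i)^m(\gamma_{1-m}-i(-1)^m\gamma_m)$ for $m\ge1$. Then

$$H=\psi^\dagger h_+\psi-g,\qquad Z_0HZ_0=\psi^\dagger h_-\psi+g,\qquad h_\pm=h_0\pm2g|e\rangle\langle e| .$$

Here $e$ is the first basis vector, and $h_0$ is the half-line Jacobi matrix with zero diagonal and hoppings $2,2g,2,\dots$. As in the X-ray edge problem [10], $Z_0(t)Z_0$ is the echo of a rank-one perturbation. It equals $e^{-2igt}$ times the second quantization of $w=e^{ith_+}e^{-ith_-}$. Hence

$$\mathrm{OTOC}_n(t,0)=e^{-2ingt}\det\frac{1+w^n}2,\qquad\det w=e^{4igt}.\tag{2.3}$$

The function $m_0=\langle e,(h_0-\zeta)^{-1}e\rangle$ obeys $(1+\zeta m_0)(\zeta+4g^2m_0)=4m_0$, by its continued fraction. It follows that

$$D(\zeta):=1+4g\langle e,(h_--\zeta)^{-1}e\rangle=\frac{1+2gm_0}{1-2gm_0}=\sqrt{\frac{(\zeta-2g)^2-4}{(\zeta+2g)^2-4}}=\prod_{j=1}^{2\nu}(\zeta-E_j)^{2\alpha_j}.$$

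We have $\alpha_j=\frac14$ at $E_j=2g\pm2$ and $\alpha_j=-\frac14$ at $E_j=-2g\pm2$. For $g=1$ the two points at $0$ cancel. Note that $\sum\alpha_j=0$ and $\sum\alpha_jE_j=2g$.

The $E_j$ are the edges of the $\nu$ bands $\Sigma=\{2|1-g|\le|E|\le2+2g\}$. On $\Sigma$ we have $D(E+i0)=i|D|$. Off $\Sigma$, $D$ is positive, except in the central gap when $g>1$, where it is negative.

For $f\in L^2[0,t]$ let $\hat f(E)=\int e^{isE}f(s)\,ds$. Define operators $\mathsf B,\mathsf G$ on $L^2[0,t]$ by the forms

$$\mathsf B(f)=\frac1{2\pi}\int_\Sigma|D||\hat f|^2,\qquad \mathsf G(f)=\frac1{2\pi}\int_{\mathbb R\setminus\Sigma}D|\hat f|^2 .$$

Then $\mathsf G+i\mathsf B=1+4igV$, where $V$ is the Volterra operator with kernel $\mathbf 1_{s>s'}\langle e,e^{-i(s-s')h_-}e\rangle$. With $\mathcal Lf=\hat f(h_-)e$, we have $\mathcal L^*\mathcal L=V+V^*=\mathsf B/2g$. The Dyson series of $w$ sums to

$$w=1+4ig\,\mathcal L(1-4igV^*)^{-1}\mathcal L^* .$$

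Moving $\mathcal L$ to the right shows that the eigenvalues of $w$ other than $1$ are those of

$$(\mathsf G-i\mathsf B)^{-1}(\mathsf G+i\mathsf B).\tag{2.4}$$

If $g\le1$, then $\mathsf G$ is positive and invertible. So **the numbers $\tan\phi_k$ are the min-max values of $\mathsf B(f)/\mathsf G(f)$.** This is a weighted form of the time–frequency concentration problem studied by Landau and Widom [11].

We need one global and one local estimate on the angles. Both hold for all $g$ and $x$.

**Lemma 2.2.** *Let $N(\Lambda)=\#\{k:\phi_k\ge e^{-\Lambda}\}$ and fix $t_1>0$. There is $C$ such that, for $t\ge t_1$ and $\Lambda\ge C$,*
$$\frac{\Lambda}{C\log\Lambda}\le N(\Lambda)\le C(t+\Lambda).$$
*For each fixed $t$, we also have $\phi_k\le(C_t/k)^k$.*

*Proof.* By Lemma 2.1 assume $g\le1$ and $x=0$. In $w-1=4ig\int_0^te^{ish_+}|e\rangle\langle e|e^{-ish_-}ds$, replace $e^{ish_+}$ by its Taylor polynomial of degree $k-1$. This gives an operator of rank at most $k$, so $2\sin\phi_{k+1}\le4gt(Ct)^k/k!$. Both upper bounds follow.

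For the lower bound use the $k$-dimensional space of functions

$$\hat f(E)=p(E)\left(\frac{e^{it_1E/k}-1}{it_1E/k}\right)^k,\qquad\deg p<k .$$

Normalize $p$ in $L^2$ of a fixed interval inside $\Sigma$. Then $|p(E)|\le C^k(1+|E|)^{k-1}$. For large $k$ this gives $\mathsf G(f)\le(Ck)^{2k}$ and $\mathsf B(f)\ge C^{-k}$. Hence $\tan\phi_k\ge(Ck)^{-2k}$. ∎

**Lemma 2.3.** *Fix $\delta\in(0,1]$. For all large $t$ and all $|y|\le t^{1/8}$, the interval $[y-\delta,y+\delta]$ contains at least $10^{-3}\delta\log t$ of the numbers $\log\tan\phi_k$.*

We prove this in Appendix A.

## 3 Higher-point OTOCs

In this section $n$ is fixed. For real $c$ define

$$F(c,t)=e^{-2igt}\det\Big(\frac{1+w}2+c\,\frac{w-1}{2i}\Big).$$

With $c_r=\cot\frac{(2r-1)\pi}{2n}$ we have $\cos n\theta=\prod_{r=1}^n(\cos\theta+c_r\sin\theta)$. So (2.3) factorizes:

$$\mathrm{OTOC}_n(t,0)=\prod_{r=1}^nF(c_r,t).\tag{3.1}$$

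By (2.4), $F$ is essentially the determinant of $\mathsf G+c\mathsf B$. This is a truncated Wiener–Hopf operator, whose symbol $\sigma$ equals $D$ off $\Sigma$ and $c|D|$ on $\Sigma$.

Let $c\ne0$. Define $\beta_j$ by requiring that $e^{2\pi i\beta_j}$ be the value of $\sigma/|D|$ just left of $E_j$ divided by its value just right of $E_j$, with $\operatorname{Re}\beta_j\in\{0,\frac12\}$. Then $\operatorname{Im}\beta_j=\pm\frac1{2\pi}\log|c|$, with the plus sign at left edges. Let $\mathcal J$ be the set of edges where $\sigma$ changes sign. Then $\ell:=\sum\beta_j=|\mathcal J|/2$ is $0$, $1$ or $2$.

**Lemma 3.1.** *For real $c\neq0$ there is $C\ne0$ such that, as $t\to\infty$,*
$$F(c,t)=C\,t^{\sum(\alpha_j^2-\beta_j^2)}e^{it\sum\beta_jE_j}\Big[\sum_{\mathcal S\subset\mathcal J,\ |\mathcal S|=\ell}\ \prod_{j<k\in\mathcal S}(E_j-E_k)^2\prod_{j\in\mathcal S}u_j+O(t^{-1})\Big],$$
*where*
$$u_j=\frac{\Gamma(1+\alpha_j-\beta_j)}{\Gamma(\alpha_j+\beta_j)}\,t^{2\beta_j-1}e^{-itE_j}\prod_{k\ne j}|E_j-E_k|^{-2\beta_k}e^{i\pi\alpha_k\operatorname{sgn}(E_j-E_k)} .$$

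This has the Basor–Tracy form established for Toeplitz determinants in [12]. The Wiener–Hopf theorem of [13] excludes both $\alpha_j=-\frac14$ and $\operatorname{Re}\beta_j=\frac12$. We therefore give a direct proof in Appendix B, by the Riemann–Hilbert method of those papers.

**Theorem 3.2.** *Fix $g>0$, $n\geq 1$ and $x$, and let $t\to\infty$.*

*(a) For even $n$, $\mathrm{OTOC}_n(t,0)=t^{-\nu\Delta_n}[\Phi_n(t)+O(t^{-1})]$. Here $\Phi_n$ is a nonzero finite linear combination of functions $e^{i\omega t}t^{i\omega'}$ with $\omega,\omega'$ real. In particular $\Phi_2=C_gf_g$, with $C_g$ real and nonzero.*

*(b) For even $n\ge4$, $\Delta_n>\Delta_2$.*

*(c) For even $n$, $|\mathrm{OTOC}_n(t,x)|\le t^{-\nu\Delta_n+o(1)}$.*

*(d) For odd $n$, $\mathrm{OTOC}_n(t,x)=O(t^{-K})$ for every $K$.*

*Proof.* (a) The set $\{c_r\}$ is invariant under $c\mapsto-c$ and $c\mapsto1/c$. The exponential in Lemma 3.1 has modulus $|c|^{t|\Sigma|/2\pi}$, so these moduli cancel in (3.1). Each edge lies in $\mathcal J$ for exactly one of $\pm c$. The pair $\pm c$ therefore contributes to the real part of the power of $t$ the amount

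$$\frac{4\nu}{16}+4\nu\,\frac{\log^2|c|}{4\pi^2}-\frac{2\nu}4=-\nu\Big(\frac14-\frac{\log^2|c|}{\pi^2}\Big).$$

Summing gives (1.3). In each bracket a unique set $\mathcal S$ maximizes $\sum_{\mathcal S}E_j$, so the product of the leading terms is nonzero.

For $n=2$ we have $c=\pm1$. For $j\in\mathcal J$ the gamma ratio is $1$, and the phase $\prod_ke^{i\pi\alpha_k\operatorname{sgn}(E_j-E_k)}$ does not depend on $j$. Up to a constant, the leading term of the bracket is

$$\sum_{\mathcal S}e^{-it\sum_{\mathcal S}E_j}\prod_{j\in\mathcal S,\ k\in\mathcal J\setminus\mathcal S}|E_j-E_k|^{-1}.$$

There are three cases.

- If $g=1$, only $c=-1$ has sign changes, at $\pm4$. This gives $\cos4t=f_1(t)$.
- If $g>1$, then $\mathcal J=\{\pm(2g-2)\}$ for $c=1$ and $\mathcal J=\{\pm(2g+2)\}$ for $c=-1$. This gives $\cos((2g-2)t)\cos((2g+2)t)=f_g(t)$.
- If $g<1$, only $c=-1$ has sign changes, at all four edges. The six terms sum to a multiple of
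$$\frac{\cos4t}{1-g^2}+\frac{\cos4gt}{g^2(1-g^2)}+\frac1{g^2}=\frac{2f_g(t)}{g^2(1-g^2)} .$$

(b) Let $Q(a)=\int_0^\pi\log(1+a\sin\psi)\,d\psi/\sin\psi$. Differentiating in $a$ gives $Q(\cos b)=\frac{\pi^2}4-b^2$. By continuation,

$$Q(\cosh y)=\tfrac{\pi^2}4+y^2,\qquad\operatorname{Re}Q(-\cosh y)=-\tfrac{3\pi^2}4+y^2 .$$

Since $\cos^2n\phi=\prod_r\big(1+\frac12(c_r+c_r^{-1})\sin2\phi\big)$, we obtain

$$\Delta_n=-\frac1{\pi^2}\int_0^{\pi/2}\frac{\log|\cos n\phi|}{\sin\phi\cos\phi}\,d\phi=-\frac1{\pi^2}\int_0^\pi\log|\cos\psi|\;\frac1m\sum_{j=0}^{m-1}\csc\frac{\psi+j\pi}m\,d\psi,\tag{3.2}$$

where $n=2m$. The identity $m^{-2}\sum_j\csc^2\frac{\psi+j\pi}m=\csc^2\psi$ shows that the last weight exceeds $\csc\psi$ when $m\ge2$.

(c) First let $g\le1$, $x=0$ and $c>0$, so that $\ell=0$. With $a=\frac12(c+c^{-1})$, Lemma 3.1 gives

$$\sum_k\log(1+a\sin2\phi_k)=\log[F(c,t)F(1/c,t)]=\frac\nu{\pi^2}Q(a)\log t+O(1).$$

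So the measures $(\log t)^{-1}\sum_ks_k\delta_{s_k}$, with $s_k=\sin2\phi_k$, have bounded mass. The functions $s^{-1}\log(1+as)$, $a\ge1$, span a dense subspace of $C[0,1]$, by analyticity in $a$. These measures therefore converge weakly.

Apply this to $\varphi(\phi)=\log\max(|\cos n\phi|,\eta)$, which is a function of $s=\sin2\phi$ and is $O(s^2)$. We get

$$\frac1{\log t}\sum_k\varphi(\phi_k)\to\frac\nu{\pi^2}\int_0^{\pi/2}\frac{\varphi(\phi)\,d\phi}{\sin\phi\cos\phi}.$$

As $\varphi$ has bounded variation, Lemma 2.1 extends this to all $g$ and $x$. Now use (2.2), let $\eta\to0$, and compare with (3.2).

(d) For odd $n$, $|\cos n\phi|\le\eta$ when $\phi$ is close enough to $\pi/2$. Lemma 2.3, with $\delta=1$ and a large fixed $y$, gives $|\mathrm{OTOC}_n|\le\eta^{10^{-3}\log t}$ for large $t$. Here $\eta>0$ is arbitrary. ∎

## 4 The free mutual information

To sum over $n$, we bound the concentration function

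$$\mathsf p(r)=\sup_a\Pr[\operatorname{dist}(\Theta-a,2\pi\mathbb Z)\le r].$$

The Fejér kernel satisfies $K_N(u)\le CN/(1+N^2u^2)$ on $[-\pi,\pi]$. Averaging it over the difference of two independent copies of $\Theta$ gives

$$\sum_{e^\Lambda\le n<e^{\Lambda+1}}\frac1n\,\mathrm{OTOC}_n^2\le C\,\mathsf p(e^{-\Lambda}).\tag{4.1}$$

**Lemma 4.1.** *Let $r\le1$, and let $\mathcal A_1,\dots,\mathcal A_q$ be disjoint nonempty finite groups of angles with total sum at most $1$. Suppose each angle in $\mathcal A_i$ exceeds $r$ plus the sum of all angles in later groups. Then $\mathsf p(r)\le\prod_i\min(\frac12,|\mathcal A_i|^{-1/2})$.*

*Proof.* Condition on the signs outside the groups. The event confines the remaining sum to one interval of length $2r$. Given the signs in earlier groups, the sum over $\mathcal A_i$ must then lie in an interval shorter than twice its smallest angle. By Erdős's Littlewood–Offord theorem [14], this has probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}$, where $m=|\mathcal A_i|$. ∎

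**Theorem 4.2.** *Fix $g>0$ and $x$.*

*(a) For every $t>0$, $I(t,x)<\infty$, although the spectral measure of $Z_0(t)Z_x$ is supported on a set of Hausdorff dimension zero.*

*(b) As $t\to\infty$, $I(t,x)\le t^{-\nu/2+o(1)}$. For $x=0$, formula (1.2) holds.*

*Proof.* (a) Let $t\ge t_1>0$ and $\Lambda\ge\max(t^2,C)$. Put $(\Lambda_0,\dots,\Lambda_3)=(\Lambda^{0.7},\Lambda^{0.8},\Lambda^{0.9},\Lambda/2)$, and let $\mathcal A_i$ consist of the angles in $[e^{-\Lambda_i},e^{-2\Lambda_{i-1}})$ for $i=1,2,3$.

By Lemma 2.2, $\Lambda_i/(C\log\Lambda)\le|\mathcal A_i|\le C\Lambda$. The groups after $\mathcal A_i$ sum to at most $C\Lambda e^{-2\Lambda_i}$, so Lemma 4.1 applies with $r=e^{-\Lambda}$. It gives

$$\mathsf p(e^{-\Lambda})\le C(\log\Lambda)^{3/2}\Lambda^{-1.35}\le C\Lambda^{-4/3}.\tag{4.2}$$

By (4.1), the series (1.1) converges.

For each $k$, the support is covered by $2^k$ arcs of length $2\sum_{j>k}\phi_j\le(C_t/k)^k$. Its dimension is therefore zero.

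(b) We show that for some fixed $n_0$,

$$\sum_{n\ge n_0}\frac2n\,\mathrm{OTOC}_n^2=O(t^{-3}).\tag{4.3}$$

Theorem 3.2, applied to the finitely many $n<n_0$, then finishes the proof. There are three ranges.

*Range $n_0\le n\le e^{t^{1/8}}$.* Take $n_0=4(J+1)$, with $J$ to be chosen. For $j=1,\dots,J$, we have $|\cos n\phi|\le\frac12$ on the window $n\phi\in[j\pi+\frac\pi3,j\pi+\frac{2\pi}3]$. In the variable $\log\tan\phi$, this window lies in $[-t^{1/8},0]$ and has length at least $1/(5j)$. Lemma 2.3 gives, uniformly in $n$,

$$|\mathrm{OTOC}_n|\le2^{-10^{-4}\log t\,\sum_{j\le J}1/j}\le t^{-2}$$

for a suitable fixed $J$. This range contributes $O(t^{-4+1/8})$.

*Range $t^{1/8}\le\log n\le t^9$.* By Lemma 2.3, choose one angle with $\log\tan\phi\in[-3i-1,-3i]$ for each $i=1,\dots,q$, where $q=\lfloor t^{1/8}/3\rfloor-1$. These singletons satisfy the hypothesis of Lemma 4.1 with $r=e^{-t^{1/8}}$. By (4.1), this range contributes $O(t^92^{-q})$.

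*Range $\log n\ge t^9$.* By (4.1) and (4.2), this range contributes $O(t^{-3})$. ∎

## 5 Three times

By Theorem 3.2, any two of $Z_0(t_1),Z_0(t_2),Z_0(t_3)$ become free as their times separate. We now show that the three together do not. Write $S_i$ for $S_0(t_i)$ in this section and in Appendix C, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm.

**Lemma 5.1.** *There is $C$, depending only on $g$, such that $\|(S_1S_2S_3)^2-1\|_2\le C$ whenever $t_1\le t_2\le t_3$.*

We prove this in Appendix C. It should be compared with $\|(S_1S_2)^2-1\|_2^2=8\sum\sin^22\phi_k$, which diverges with $t_2-t_1$ by Lemma 2.3.

A word in three letters is *reduced* if adjacent letters differ. For three free traceless involutions, every nonempty reduced word has trace zero.

**Theorem 5.2.** *For every $g>0$ and $\eta>0$ there is a nonempty reduced word $W$ such that*
$$\big\|W\big(Z_0(t_1),Z_0(t_2),Z_0(t_3)\big)-1\big\|\le\eta\qquad\text{for all real }t_1,t_2,t_3 .$$

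*Proof.* The even-length reduced words in letters $a,b,c$ form a free group $\mathbb F$ on $ab$ and $bc$. For $W\in\mathbb F$, let $U_W$ and $O_W$ be the corresponding unitary and rotation. For given times, we work in a finite chain long enough that Lemma 5.1 holds with $C+1$. Nothing below depends on the length, so the final bound passes to the limit.

*Step 1: words with rapidly decaying angles.* Assume the times are ordered. Let $\mathcal N$ be the normal closure of $(abc)^2$ in $\mathbb F$. It is a nonabelian free group. By Lemma 5.1, for each fixed $W\in\mathcal N$ the singular values of $O_W-1$ satisfy $s_k\le C_Wk^{-1/2}$.

For the group commutator we have

$$[O,O']-1=\big((O-1)(O'-1)-(O'-1)(O-1)\big)O^{-1}O'^{-1}.\tag{5.1}$$

By the Ky Fan inequalities, the decay exponent therefore doubles on passing to the commutator subgroup. Choose $r_1,r_2$ in the third derived subgroup of $\mathcal N$ that generate a free group of rank two. Their angles satisfy $\phi_k\le Ck^{-4}$, uniformly in the times.

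*Step 2: a finite list.* Keeping only $K$ factors in (2.1) changes $U_{r_1}$ and $U_{r_2}$ by at most $CK^{-3}$ in norm. The truncated unitaries involve at most $4K$ modes. Any product of them is a phase times $\exp(\sum_{i<j\le4K}A_{ij}\gamma''_i\gamma''_j)$ with $|A_{ij}|\le\pi$. Such operators can be covered by $\exp(CK^2\log K)$ sets of diameter $\frac18$.

There are $2^\ell$ positive words of length $\ell$ in $r_1,r_2$. Take $K=\lceil\ell^{2/5}\rceil$, and fix $\ell$ so large that $2^\ell$ exceeds the covering number and the truncation error $C\ell K^{-3}$ is below $\frac1{16}$. Then two distinct such words $W',W''$ satisfy $\|U_{W'^{-1}W''}-1\|\le\frac14$.

Collect all these quotients and their images under permutations of $a,b,c$. We obtain nontrivial $W_1,\dots,W_N\in\mathbb F$ such that, for any times in any order, some $U_{W_i}$ is within $\frac14$ of the identity.

*Step 3: a single word.* We follow Thom's construction of almost laws [15]. By (5.1) and the triangle inequality, unitaries satisfy

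$$\|[U,U']-1\|\le2\|U-1\|\,\|U'-1\|,\qquad\|[U,U']-1\|\le2\min(\|U-1\|,\|U'-1\|).$$

Given two nontrivial elements of $\mathbb F$, some conjugate of the second fails to commute with the first.

Replace each $W_i$ by its commutator with a conjugate of itself that does not commute with it, and do this $m$ times. The words stay nontrivial, and the bound $\frac14$ improves to $2^{-2^m}$. Now let $W=[\dots[[W_1,W_2],W_3],\dots,W_N]$, conjugating each new entry if necessary to keep the result nontrivial. Then $\|U_W-1\|\le2^{N-2^m}$ for all times. This is at most $\eta$ for large $m$. ∎

## 6 Discussion and outlook

The order parameter of a free-fermion chain becomes free of its own past, in the strong sense that its FMI vanishes. A pair of involutions only probes one probability measure on the circle. A Bernoulli convolution with of order $\log t$ angles at each scale already makes that measure nearly uniform. Three times probe a free group, and there the quadratic structure is visible.

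- **Monotonicity.** The function $f_g$ has a zero in every interval of length $\pi/2g$, so by (1.2) the FMI is not eventually monotone. This agrees with the suggestion in [1] that monotone decay is a useful test of chaos. Finiteness and decay alone, for a given pair of operators, are not such a test.

- **The phase diagram at infinite temperature.** The exponent in (1.2) is halved exactly at the quantum critical field. Moreover, the time average of $t^{\nu/4}\mathrm{OTOC}_2(t,0)$ is $\frac12C_g\max(1-g^2,0)$. It is nonzero precisely when the ground state is ordered.

- **What remains open.** We have not computed $C_g$, and for $x\ne0$ we have only upper bounds on the rates. We have not studied joint limits of time and system size. The word in Theorem 5.2 is very long. Lemma 5.1 suggests, but does not prove, that the six-point function $\langle(Z_0(t_1)Z_0(t_2)Z_0(t_3))^2\rangle$ already fails to decay.

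## Appendix A. Proof of Lemma 2.3

By Lemma 2.1, it suffices to find $N=\lfloor\delta\log t/(64\pi^2)\rfloor$ angles in the interval when $g\le1$ and $x=0$. Let $H^2$ be the Hardy space of the upper half-plane. Put

$$\Omega(\zeta)=\prod_j(-i(\zeta-E_j))^{\alpha_j\mp iy/2\pi},$$

with the upper sign at left edges. Then $|\Omega|^2$ equals $|D|$ off $\Sigma$ and $e^{-y}|D|$ on $\Sigma$.

Let $\mathcal K=\{\Omega\hat f:f\in L^2[0,t]\}$, a closed subspace of $H^2$. Let $T$ and $T_\infty$ be the compressions of multiplication by $2\cdot\mathbf 1_\Sigma-1$ to $\mathcal K$ and to $H^2$. Then $T$ represents the form $e^{-y}\mathsf B-\mathsf G$ relative to $e^{-y}\mathsf B+\mathsf G$. Its eigenvalues are $\tanh\frac12(\log\tan\phi_k-y)$.

It is therefore enough to find an $N$-dimensional space of unit vectors $\hat\psi\in H^2$ with

$$\|T_\infty\hat\psi\|\le\tfrac\delta8+o(1),\qquad\operatorname{dist}(\hat\psi,\mathcal K)=o(1),\tag{A.1}$$

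uniformly in $\psi$ and $y$. Projecting onto $\mathcal K$ then gives an $N$-dimensional subspace on which $\|Tv\|\le\frac\delta4\|v\|$, and $\frac\delta4\le\tanh\frac\delta2$. We normalize Fourier norms so that $\|\hat\psi\|=\|\psi\|$.

**Approximate zero modes.** Let $E_*=2+2g$ and $\psi(s)=e^{-isE_*}s^{-1/2}\chi(\log s)$. Here $\chi$ lies in the span of the first $N$ Dirichlet modes on $[\frac18\log t,\frac14\log t]$.

The compression of $\operatorname{sgn}(E_*-E)$ to $H^2$ is a Hilbert transform on the half-line $s>0$. On $\chi$ it acts as a Fourier multiplier of modulus $|\tanh\pi\xi|$. Its value on $\hat\psi$ thus has norm at most $\pi\|\chi'\|\le8\pi^2N/\log t\le\delta/8$.

The functions $\operatorname{sgn}(E_*-E)$ and $2\cdot\mathbf 1_\Sigma-1$ agree near $E_*$, and $\|(E-E_*)\hat\psi\|\le Ct^{-1/8}$. This proves the first half of (A.1).

**Distance to $\mathcal K$.** Put $m=\lceil t^{1/8}\rceil$ and

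$$M(\zeta)=\prod_j\Big(\frac{\zeta-E_j}{\zeta-E_j+it^{-1/2}}\Big)^m .$$

On the real line $\|M-1\|^2\le Cmt^{-1/2}$, while $|\hat\psi|\le\|\psi\|_{L^1}\le t^{1/8}$. Hence $\|(M-1)\hat\psi\|=o(1)$.

Write $M/\Omega=1+\hat\omega$, with $\omega$ supported on $s\ge0$. For real $E$ let $d=\min_j|E-E_j|$. On the disc of radius $d/2$ about $E$, the function $M/\Omega$ is analytic. Since $|y|\le m$, it is bounded there by $C^m\min(1,d\sqrt t)^m(1+d^{-1/4})$. Cauchy's estimate gives $\|\partial^{m-1}(M/\Omega)\|_{L^1}\le(Cm\sqrt t)^m$, so

$$|\omega(s)|\le(Cm\sqrt t)^ms^{1-m}.$$

Split $\omega=\omega_1+\omega_2$ at $s=t/2$. The tail obeys $\|\omega_2\|_{L^1}\le t^2(Ct^{-3/8})^m$. Now

$$\Omega(1+\hat\omega_1)\hat\psi=M\hat\psi-\hat\omega_2\,\Omega\hat\psi .$$

The left side lies in $\mathcal K$, because $t/2+t^{1/4}\le t$. The last term is $o(1)$, because $\|\Omega\hat\psi\|\le Ce^{m}t^{1/8}$. This proves the second half of (A.1). ∎

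## Appendix B. Proof of Lemma 3.1

### B.1 A differential identity

The operator $\mathsf G+c\mathsf B-1$ is convolution on $[0,t]$ with

$$k(s)=2g(c+i\operatorname{sgn}s)\langle e,e^{-ish_-}e\rangle,\qquad\hat k=\sigma-1 .$$

As in (2.4), $F=e^{-2igt}\det[(\mathsf G-i\mathsf B)^{-1}(\mathsf G+c\mathsf B)]$. The Volterra factor has $\det_2(\mathsf G-i\mathsf B)=1$, and $\operatorname{tr}\mathsf B=2gt$. The product rule for regularized determinants gives $F=e^{2gct}\det_2(\mathsf G+c\mathsf B)$.

The function $F$ is entire in $t$ and equals $1$ at $t=0$. When $F\ne0$, let $\rho$ be the unique solution of

$$\rho(s)+\int_0^tk(s-s')\rho(s')\,ds'=k(s),\qquad0<s<t .\tag{B.1}$$

Differentiating with respect to the left endpoint of the interval gives $\partial_t\log\det_2=-\int_0^tk(-s)\rho(s)\,ds=\rho(0^+)-k(0^+)$. Hence

$$\partial_t\log F=\rho(0^+)-2ig .\tag{B.2}$$

### B.2 A Riemann–Hilbert problem

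Put $p_j=\alpha_j+\beta_j$ and $q_j=\alpha_j-\beta_j$. With principal branches, let

$$\sigma_+=\prod_j(-i(\zeta-E_j))^{p_j},\qquad\sigma_-=\prod_j(i(\zeta-E_j))^{q_j}.$$

The cuts of $\sigma_+$ are the downward vertical rays from the edges, and those of $\sigma_-$ are the upward rays. On the real line $\sigma=(-1)^\ell\sigma_+\sigma_-$. At infinity $|\sigma_\pm|\asymp|\zeta|^{\pm\ell}$.

Call a row $(f_1,f_2)$ *admissible* if:

- $f_1$ is analytic off the upward rays, and $f_2$ is analytic off the downward rays;
- $P=f_1/\sigma_++e^{it\zeta}f_2/\sigma_-$ extends to an entire function;
- $\sigma_-f_1$ and $\sigma_+f_2$ are $O(|\zeta-E_j|^{-1/2})$ at each edge.

The determinant of two admissible rows is entire. Indeed, it equals both $\sigma_+(P\tilde f_2-\tilde Pf_2)$ and $e^{-it\zeta}\sigma_-(f_1\tilde P-\tilde f_1P)$, so it has no cuts, and its singularities at the edges are removable.

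We construct a matrix $Y=1+Y_1/\zeta+Y_2/\zeta^2+\cdots$ with admissible rows. Near $E_j$, drop the index on $p,q$ and put $z=t(\zeta-E_j)$. Let $U_a(z)=z^aU(a,1+p+q,z)$, where $U$ is Tricomi's function, and set

$$\Psi(z)=\begin{pmatrix}U_p(iz)&\frac{\Gamma(q+1)}{\Gamma(p)}\frac{U_{q+1}(-iz)}{iz}\\-\frac{\Gamma(p+1)}{\Gamma(q)}\frac{U_{p+1}(iz)}{iz}&U_q(-iz)\end{pmatrix}=1+\frac1{iz}\begin{pmatrix}pq&\frac{\Gamma(q+1)}{\Gamma(p)}\\-\frac{\Gamma(p+1)}{\Gamma(q)}&-pq\end{pmatrix}+O(z^{-2}).$$

The gamma factors are finite and nonzero, since $\operatorname{Re}p,\operatorname{Re}q\in\{\pm\frac14,\pm\frac34\}$. Kummer's connection formula [16, 13.2.41] states that, for $a+a'=1+p+q$,

$$\frac{(-iz)^{-a}U_a(iz)}{\Gamma(a')}+\frac{e^{iz}(iz)^{-a'}U_{a'}(-iz)}{\Gamma(a)}=\frac{{}_1F_1(a;a+a';iz)}{\Gamma(a+a')}.$$

Taking $a=p$ and $a=p+1$ shows that $\Psi_{i1}(-iz)^{-p}+e^{iz}\Psi_{i2}(iz)^{-q}$ is entire for both rows. The required bounds at $z=0$ follow from $U(a,b,z)=O(1+|z|^{1-b})$, where $b=1+p+q\in\{\frac12,\frac32\}$.

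So $\Psi_j=\operatorname{diag}(1,\lambda_j)^{-1}\Psi\operatorname{diag}(1,\lambda_j)$ has admissible rows near $E_j$, where

$$\lambda_j(\zeta)=t^{2\beta_j}e^{-itE_j}\prod_{k\ne j}\frac{(i(\zeta-E_k))^{q_k}}{(-i(\zeta-E_k))^{p_k}} .$$

Set $Y=R\Psi_j$ in a small fixed disc about each $E_j$, and $Y=R$ elsewhere. Then $R$ has jump $\Psi_j$ on the circles. On the rays outside the discs, it has the triangular jumps that make $P$ continuous, and these are exponentially close to $1$.

On the circles, the entries of $\Psi_j-1$ are $O(t^{-1})$, except for the $(1,2)$ entry, which is $O(1)$ when $j\in\mathcal J$. After conjugation by $\operatorname{diag}(t^{1/4},t^{-1/4})$, all jumps are $1+O(t^{-1/2})$. The standard small-norm Neumann series therefore gives $R$ for large $t$, analytically in $t$. We have $\det Y=1$, since it is entire and tends to $1$.

Taking residues in the first two terms of the series gives $(Y_k)_{22}=O(t^{-1})$ and

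$$(Y_{k+1})_{12}=-i\sum_{j\in\mathcal J}u_jE_j^k+O(t^{-1}),\tag{B.3}$$

$$i(Y_1)_{11}=\frac1t\sum_jp_jq_j+\sum_{j\ne k}C_{jk}\,t^{2\beta_j-2\beta_k-2}e^{it(E_k-E_j)}+O(t^{-2}).\tag{B.4}$$

### B.3 Removing the index

Write $r=Y_{12}/Y_{22}\sim\sum_{k\ge0}m_k\zeta^{-k-1}$. Let $\tau=1$, $m_0$ or $m_0m_2-m_1^2$, according as $\ell=0$, $1$ or $2$. By (B.3) and the Cauchy–Binet formula, $\tau$ is $(-i)^\ell$ times the bracket in Lemma 3.1. In particular $\tau\not\equiv0$.

If $(f_1,f_2)$ is admissible, so is $(\dot f_1,\dot f_2+i\zeta f_2)$, where dots are $t$-derivatives. By the determinant property and Liouville's theorem,

$$\dot Y+i\zeta Y\begin{pmatrix}0&0\\0&1\end{pmatrix}=i\begin{pmatrix}0&m_0\\-v&\zeta\end{pmatrix}Y,\qquad v=(Y_1)_{21}.$$

Thus $\dot r=-i\zeta r+im_0+ivr^2$, which gives

$$\dot m_0=-im_1,\qquad\dot m_1=-im_2+ivm_0^2,\qquad\dot m_2=-im_3+2ivm_0m_1 .$$

When $\tau\ne0$, there are polynomials $\pi_1=\zeta^\ell-\mathsf s\,\zeta^{\ell-1}+\cdots$ and $\pi_2$ with $\pi_1r+\pi_2=O(\zeta^{-\ell-1})$. For $\ell=0,1,2$ the coefficient $\mathsf s$ is $0$, $m_1/m_0$ and $(m_0m_3-m_1m_2)/\tau$. In each case the equations for $\dot m_k$ give $\mathsf s=i\dot\tau/\tau$.

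The row $(f_1,f_2)=(-i)^\ell(\pi_1,\pi_2)Y$ is admissible, and $f_2=O(\zeta^{-\ell-1})$. Since $\det Y=1$, we have $f_1=((-i)^\ell\pi_1+f_2Y_{21})/Y_{22}$. So along the positive imaginary axis,

$$P=1+\frac{(Y_1)_{11}-\mathsf s+\sum p_jE_j}{\zeta}+O(\zeta^{-2}).\tag{B.5}$$

Moreover, $P-1$ is $O(1/\zeta)$ in the closed upper half-plane and $O(e^{t|\operatorname{Im}\zeta|})$ in the lower one. By Paley–Wiener, $P=1-\hat\rho$ with $\rho\in L^2[0,t]$.

On the real line,

$$\sigma P-1=\big((-1)^\ell\sigma_-f_1-1\big)+e^{itE}(-1)^\ell\sigma_+f_2 .$$

The first term lies in the Hardy space $H^{3/2}$ of the lower half-plane, and $\sigma_+f_2$ lies in that of the upper half-plane. So the inverse Fourier transform $k-\rho-k*\rho$ vanishes on $(0,t)$. This is (B.1).

Comparing (B.5) with $P=1-i\rho(0^+)/\zeta+o(1/\zeta)$, and using (B.2) and $\sum\alpha_jE_j=2g$, we find

$$\partial_t\log(F/\tau)=i(Y_1)_{11}+i\sum_j\beta_jE_j .$$

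This holds off a discrete set of times, and by analyticity it integrates across that set with a single nonzero constant. The oscillating terms in (B.4) are $O(t^{-1})$ and have nonzero frequencies, so they integrate to a constant plus $O(t^{-1})$. Since $p_jq_j=\alpha_j^2-\beta_j^2$, the lemma follows. ∎

## Appendix C. Proof of Lemma 5.1

Write $X\approx X'$ if $\|X-X'\|_2$ is bounded uniformly in the times. We must show that $S_1S_2S_3$ is self-adjoint up to $\approx$. This is clear if one of the time gaps is at most $1$, since then the two corresponding $S_i$ are $\approx$ each other.

**Reduction to one band.** For $g=1$, $h$ is multiplication by $\varepsilon(k)=\pm4\sin k$ on the circle. For $g\ne1$, group the Majoranas in pairs $(2j-1,2j)$. The $2\times2$ symbol of $h$ is diagonalized by a smooth periodic unitary, with eigenvalues $\varepsilon=\pm2|1-ge^{ik}|$. This unitary commutes with the reflection at time zero up to a fixed Hilbert–Schmidt operator.

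So we may assume $S_i=e^{it_i\varepsilon}Se^{-it_i\varepsilon}$. Here $\varepsilon$ is a smooth scalar function with nondegenerate critical points, and $S$ multiplies the Fourier mode $n$ by $+1$ for $n>0$ and by $-1$ otherwise.

For a function $f$ with Fourier coefficients $f_n$, let $\tilde f=Sf$. Comparing matrix elements gives Cotlar's identity, together with a formula for the norm of the ordinary commutator:

$$SfS=f+[\tilde f,S],\qquad\|[f,S]\|_2^2=4\sum_n|n||f_n|^2 .\tag{C.1}$$

**A product rule.** Fix a smooth even function $b$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $\tau\ge1$ put $b_\tau=b(\sqrt\tau\,\varepsilon')$ and $\varsigma_\tau=b_\tau\operatorname{sgn}\varepsilon'$. Since $\|1-b_\tau\|_{L^2}\|b_\tau'\|_{L^2}\le C$, (C.1) gives $[b_\tau,S_i]\approx0$.

Let $\tau=t_j-t_i\ge1$. Take $\varsigma=\varsigma_{\tau'}$ with $\tau\le\tau'\le8\tau$, and take $a=1$ or $a=\varsigma_{\tau''}$ with $1\le\tau''\le\tau'$. We claim that

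$$S_i\,a\,S_j\approx a+\varsigma a\,S_j-S_i\,\varsigma a .\tag{C.2}$$

Put $f=ae^{i\tau\varepsilon}$. By (C.1), it suffices to bound $\sum|n||(\tilde f-\varsigma f)_n|^2$. For $n>0$,

$$(\tilde f-\varsigma f)_n=\frac1{2\pi}\int A\,e^{i\varphi}\,dk,\qquad A=(1-\varsigma)a,\quad\varphi=\tau\varepsilon-nk .$$

We have $\int|A'|\le C$ and $\int|A''|\le C\sqrt\tau$.

For $n\le4\sqrt\tau$, van der Corput's lemma bounds the coefficient by $C\tau^{-1/2}$. For $n>4\sqrt\tau$, note that $\tau\varepsilon'\le2\sqrt\tau$ on the support of $A$, so $|\varphi'|\ge\frac13(n+\tau|\varepsilon'|)$ there. Two integrations by parts bound the coefficient by

$$C\int\Big(\frac{|A''|}{|\varphi'|^2}+\frac{\tau(|A'|+|A|)}{|\varphi'|^3}+\frac{\tau^2|A|}{|\varphi'|^4}\Big)dk\le\frac{C\sqrt\tau}{n^2}.$$

The case $n<0$ is the same, with $1+\varsigma$ in place of $1-\varsigma$. The sum over $n$ is bounded, which proves (C.2).

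**Three factors.** By time reversal, assume $1\le t_2-t_1\le t_3-t_2$. Put $\varsigma=\varsigma_{4(t_3-t_1)}$, $\varsigma_*=\varsigma_{t_2-t_1}$ and $b_*=b_{t_2-t_1}$. Then $\varsigma_*=\varsigma b_*$ and $\varsigma\varsigma_*=b_*$.

Apply (C.2) to the pair $(1,2)$ with $\varsigma_*$, and then to the pairs $(2,3)$ and $(1,3)$ with $\varsigma$:

$$S_1S_2S_3\approx S_3+\varsigma_*S_2S_3-S_1\varsigma_*S_3\approx S_3-\varsigma\,b_*S_2\,\varsigma+S_1b_* .$$

Since $[b_*,S_i]\approx0$, the right side is self-adjoint up to $\approx$. ∎
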